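# Exact Forecast Risk of a Predictive Factor with Weak Loadings and Independent Errors of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study forecasts from $N$ predictors and $T$ observations in the factor model of Jiang, Li, Tong, and Zhou (2024). The number of factors is fixed and known, the loadings are bounded, and the factors and the independent errors have four moments. Let $\mu$ be the strength of the weakest factor. We require that $T$, $\mu$ and $T\mu^2/N$ diverge and that $N=o(T^2+T\mu)$. We construct a nonlinear predictive factor and bound its mean square forecast error by an explicit four-term formula, allowing each series its own unknown error law. For uniformly regular laws the formula is exact and is stated in terms of Fisher information. Under a further smoothness condition it is minimax, constant included. When the loadings are of order $T^{-1/2}$ on average and $T\ll N\ll T^2$, the same conditions give the optimal constant for every limiting distribution of the loadings. An empirical Bayes forecast approaches that constant.

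**Key Words:** Weak factors, Forecast efficiency, Fisher information, Empirical Bayes

**JEL:** C14; C38; C53.

## 1 Introduction

Forecasters in finance and macroeconomics routinely compress hundreds of predictors into a few factors, most often by principal components (PCA) or partial least squares (PLS). Jiang, Li, Tong, and Zhou (2024, hereafter JLTZ) compress them into a single factor with a supervised EM (SEM) algorithm. For independent errors, pervasive factors and $N/T\to\kappa$, their Theorem 1 states that

$$
\mathrm{MSFE}_{\rm SEM}=\sigma_0^2+\frac{\sigma_0^2\|f_{T+1}\|^2}{T}+\beta'(\Lambda'\Omega^{-1}\Lambda)^{-1}\beta+o_p\Big(\frac1N+\frac1T\Big). \tag{1}
$$

Here $\sigma_0^2$ is the error variance of the target, $\beta$ its coefficient on the factors $f_t$, $\Lambda$ the loading matrix, and $\Omega$ the idiosyncratic covariance. Equation (1) describes one estimator in one regime. It leaves open how small the mean square forecast error (MSFE) can be, and what happens when factors are weak.

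This paper addresses both questions. Let $\mathcal I_i$ be the Fisher information of the $i$th error law, with $i=0$ for the target. Let $J=\sum_{i=1}^N\mathcal I_i\lambda_i\lambda_i'$, and let $\mu$ be the smallest eigenvalue of $\Lambda'\Lambda$. Suppose that $\rho=1/T+1/\mu+N/(T\mu^2)\to0$ and $N=o(T^2+T\mu)$. For independent, uniformly regular errors, our forecast has MSFE $\sigma_0^2+V+o(\rho)$, where

$$
V=\frac{\sigma_0^2}{T}+\frac{\|f_{T+1}\|^2}{T\mathcal I_0}+\beta'J^{-1}\beta+\frac NT\,\beta'J^{-2}\beta . \tag{2}
$$

The four terms are the costs of learning the intercept, the slope, the current factor and the loadings. The factors may differ in strength. Under a mild smoothness condition, no forecast improves on $V$ uniformly over loadings with nearly the same $J$.

The last term of (2) is a worst case, and we go beyond it in the range where it first matters. Suppose that $\Lambda'\Lambda$ is of order $N/T$, with $T\ll N\ll T^2$. Under the same conditions on the errors, the optimal excess MSFE is asymptotic to

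$$
\beta'\Big\{J-\frac NT\,\mathrm{mmse}(G)\Big\}^{-1}\beta . \tag{3}
$$

Here $G$ is the limiting distribution of the standardized loadings, and $\mathrm{mmse}(G)$ is the Bayes error matrix for estimating a draw from $G$ in standard normal noise. The forecast does not need to know $G$.

These results relate first to work on efficient factor forecasts. Bai and Ng (2006), Choi (2012) and Bai and Li (2012) treat least squares and Gaussian likelihood methods with pervasive factors. Wang (2022) allows non-Gaussian likelihoods, which must be specified in advance. The closest adaptive result is that of Montanari, Ruan, and Yan (2018), who attain a Fisher information bound for matrix denoising in operator norm. They assume one common smooth noise density, small signal entries and $N\asymp T$.

A second body of work concerns weak factors. Bing, Bunea, Strimas-Mackey, and Wegkamp (2021), Bai and Ng (2023) and Giglio, Xiu, and Zhang (2023) give rates or limit laws for particular linear methods. Green and Romanov (2024) and Lecoiu, Mukherjee, and Sur (2026) compute exact risks of spectral rules when factor strength stays bounded, a regime we do not cover. Zhong, Su, and Fan (2022) and Montanari and Wu (2024) exploit the distribution of the loadings to estimate low-rank matrices in Gaussian noise. To our knowledge, the optimal forecast constants (2) and (3) are new.

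Several of our tools are borrowed. Adaptive one-step estimation with sample splitting goes back to Stone (1975), Bickel (1982) and Schick (1986). Score matching is due to Hyvärinen (2005), with a kernel version in Sriperumbudur et al. (2017) and an application to regression in Feng et al. (2024). The empirical Bayes step follows Robbins (1956) and Brown and Greenshtein (2009).

Section 2 presents the method and the theorems, and Section 3 concludes. All proofs are in the appendices.

## 2 Optimal Prediction

We describe the model and the forecast, derive its risk, and then bound the risk of every competitor.

### 2.1 The model

For $t=1,\dots,T+1$ and $i=1,\dots,N$,

$$
y_t=\alpha+\beta'f_t+e_{0t},\qquad x_{it}=\nu_i+\lambda_i'f_t+e_{it},
$$

where $f_t\in\mathbb R^r$ and $r$ is fixed and known. We observe all the predictors and $y_1,\dots,y_T$. With $y^*=\alpha+\beta'f_{T+1}$,

$$
\mathrm{MSFE}=\mathbb E(y_{T+1}-\hat y)^2=\sigma_0^2+\mathbb E(\hat y-y^*)^2 .
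$$

The expectation covers the estimation sample and any randomization. Let $\mu>0$ be the smallest eigenvalue of $M=\Lambda'\Lambda$, and put

$$
\rho=\frac1T+\frac1\mu+\frac{N}{T\mu^2},\qquad \delta=\rho+\frac{N}{T(T+\mu)} .
$$

### 2.2 Optimal transformation of a predictor

Applying a function $\psi$ to a residual multiplies a small signal by $\mathbb E\psi'(e)$ and leaves noise of variance $\operatorname{Var}\psi(e)$. We choose $\psi$ to balance the two.

Let $\mathcal H$ be the Sobolev space with $\|\psi\|_{\mathcal H}^2=\sum_{j=0}^3\int(\psi^{(j)})^2$. For any law $P$ and $\eta>0$, define

$$
\mathcal I_\eta(P)=\max_{\psi\in\mathcal H}\big\{2\mathbb E_P\psi'-\operatorname{Var}_P\psi-\eta\|\psi\|_{\mathcal H}^2\big\}, \tag{4}
$$

and let $\psi_P$ be the maximizer. For an empirical law, finding $\psi_P$ amounts to solving a finite linear system.

As $\eta\downarrow0$, $\mathcal I_\eta(P)$ increases to the Fisher information $\mathcal I(P)=\int p'^2/p$, taken to be infinite if $P$ has no absolutely continuous density $p$. Recall that $\mathcal I(P)\ge1/\operatorname{Var}(P)$, with equality only for normal laws.

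We call a family of laws **regular** if $\sup_P\{\mathcal I(P)-\mathcal I_\eta(P)\}\to0$ as $\eta\to0$. Any finite family with finite information is regular. By Dini's theorem, so is any weakly compact family on which $\mathcal I$ is finite and continuous.

### 2.3 Estimation through fitted scores

Write $\operatorname{avg}$ for the average over the block of dates in use.

**Algorithm 1** Score-adjusted regression of $u_t$ on $z_t$

1. Put $\dot z_t=z_t-\bar z$ and $S=\operatorname{avg}\dot z_t\dot z_t'$. Compute the least squares slope $\tilde b$ and the residuals $\hat u_t=u_t-\tilde b'\dot z_t$.
2. Let $\hat P$ be the empirical law of the $\hat u_t$. Set $\hat\psi=\psi_{\hat P}$ and $\hat a=\max\{\mathcal I_\eta(\hat P),\eta\}$.
3. Set $b^\circ=\tilde b+(\hat aS)^{-1}\operatorname{avg}\dot z_t\hat\psi(\hat u_t)$ and $\hat b=b^\circ/\max\{1,\eta\|S^{1/2}b^\circ\|\}$. Output $(\hat b,\hat\psi,\hat a)$.

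**Algorithm 2** Forecasting with one score factor

1. *Split.* Let $k=\lceil1/\eta\rceil$. Partition the dates $1,\dots,T$ uniformly at random into $k$ folds of four parts each, with part sizes as equal as possible. Let $\mathcal A$ be the first fold, $\mathcal C$ the second and $\mathcal B$ the rest. Assign each predictor to $\mathcal S$ or $\mathcal Q$ by a fair coin.
2. *Pilot.* On each of the first three parts of $\mathcal A$, find the $r$ leading principal directions of the demeaned predictors in $\mathcal S$. Project these predictors on the span of all $3r$ directions, and run PCA again on the fourth part. Let $z_t$ be the resulting $r$ components, evaluated at any date.
3. *Loadings.* For $i\in\mathcal Q$, apply Algorithm 1 to $(x_{it},z_t)$ on $\mathcal B$. This gives $(\hat\lambda_i,\hat\psi_i,\hat a_i)$. Set $w_i=\hat\lambda_i$.
4. *Index.* For $t\in\mathcal C\cup\{T+1\}$, put $\dot z_t=z_t-\bar z_{\mathcal B}$ and
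$$
s_t=\sum_{i\in\mathcal Q}w_i\big\{\hat a_i\hat\lambda_i'\dot z_t+\hat\psi_i(x_{it}-\hat\lambda_i'\dot z_t)\big\}.
$$
5. *Forecast.* Apply Algorithm 1 to $(y_t,s_t)$ on $\mathcal C$. Truncate the scalar factor $\hat b'(s_{T+1}-\bar s_{\mathcal C})$ to $[-1/\eta,1/\eta]$ and add $\bar y_{\mathcal C}$. If a rank deficiency leaves any step undefined, use $\bar y_{\mathcal C}$.
6. *Average.* Let $\hat y$ be the mean of the $2k$ forecasts obtained by shifting the folds cyclically and exchanging $\mathcal S$ with $\mathcal Q$.

The repetitions in Step 2 guard against a single outlier spoiling a principal component.

**Algorithm 3** Empirical Bayes weights

1. In Step 3 of Algorithm 2, put $W_i=(|\mathcal B|\hat a_i)^{1/2}S^{1/2}\hat\lambda_i$.
2. Let $\hat p$ be the Gaussian kernel density estimate from $(W_i)_{i\in\mathcal Q}$ with bandwidth $h$. Put $\hat m(w)=w+\nabla\hat p(w)/\{\hat p(w)+h\}$.
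3. Continue Algorithm 2 with $w_i=(|\mathcal B|\hat a_i)^{-1/2}S^{-1/2}\hat m(W_i)$.

### 2.4 Asymptotic properties

Fix a constant $C_0$.

**Assumption A.** The factors are nonrandom, with $\sum_{t\le T}f_t=0$ and $T^{-1}\sum_{t\le T}f_tf_t'=I_r$. Moreover, $T^{-1}\sum_{t\le T}\|f_t\|^4\le C_0$ and $\|f_{T+1}\|\le C_0$.

**Assumption B.** The errors $e_{it}$, $0\le i\le N$, are mutually independent. The law $P_i$ of $e_{it}$ does not depend on $t$. It has mean zero, variance $\sigma_i^2\ge1/C_0$ and fourth moment at most $C_0$.

**Assumption C.** $\|\beta\|\le C_0$ and $\max_i\|\lambda_i\|\le C_0$.

**Assumption D.** $\delta\to0$, and $\eta\to0$ slowly enough that $\log\eta/\log\delta\to0$.

Assumptions A–C follow JLTZ, with the two bounds on the factors added. If $\mu\asymp N$, Assumption D holds with $\eta=1/\log\min(N,T)$ whenever $\min(N,T)\to\infty$. If $\delta$ decays polynomially in $T$, one can take $\eta=1/\log T$.

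Put $a_i=\mathcal I_\eta(P_i)$ and $J_\eta=\sum_{i=1}^Na_i\lambda_i\lambda_i'$.

**Theorem 1.** *There are constants $\eta_0,c>0$, depending only on $r$ and $C_0$, with the following property. Under Assumptions A–C, if $\eta\le\eta_0$ and $\delta\le\eta^c$, then Algorithm 2 satisfies*

$$
\mathrm{MSFE}\le\sigma_0^2+\frac{\sigma_0^2}T+\frac{\|f_{T+1}\|^2}{Ta_0}+\beta'J_\eta^{-1}\beta+\frac NT\beta'J_\eta^{-2}\beta+\eta^{-c}\rho\,\delta^{1/4}.
$$

*If Assumption D also holds and the $P_i$ belong to a fixed regular family, then $\mathrm{MSFE}=\sigma_0^2+V+o(\rho)$, with $V$ as in (2).*

The inequality does not require the errors to have densities. The term $V$ has exact order $\rho$ when $\|J^{-1}\beta\|\asymp1/\mu$. This holds, for example, when the factors have comparable strength and $\beta$ stays away from zero.

The last two terms of $V$ are comparable when $\mu\asymp N/T$. To study this range, let $G_N$ be the empirical distribution of $\theta_i=(T\mathcal I_i)^{1/2}\lambda_i$.

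**Assumption E.** The laws $P_1,\dots,P_N$ belong to a fixed regular family. Moreover, $N/T\to\infty$, $N/T^2\to0$, $(T/N)J\to\Sigma\succ0$, and $G_N$ converges weakly to $G$.

Let $W=\theta+Z$, with $\theta\sim G$ and $Z\sim\mathcal N(0,I_r)$ independent. Define

$$
\mathrm{mmse}(G)=\mathbb E\operatorname{Cov}(\theta\mid W),\qquad K_G=\Sigma-\mathrm{mmse}(G).
$$

The matrix $\Sigma$ may exceed $\mathbb E\theta\theta'$, so a few large loadings may carry part of the signal.

**Theorem 2.** *Under Assumptions A–E, Algorithm 3 satisfies*

$$
\limsup_{h\to0}\ \limsup_{N,T\to\infty}\Big\{\frac NT(\mathrm{MSFE}-\sigma_0^2)-\beta'K_G^{-1}\beta\Big\}\le0 .
$$

**Remark 1.** Comparison with the best linear estimator of $\theta$ gives $\mathrm{mmse}(G)\preceq\Sigma(I_r+\Sigma)^{-1}$. Hence $K_G\succ0$ and $K_G^{-1}\preceq\Sigma^{-1}+\Sigma^{-2}$, with equality for $G=\mathcal N(0,\Sigma)$. In this range Theorem 2 therefore refines Theorem 1. When $G$ is a point mass, the cost of learning the loadings disappears.

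### 2.5 Lower bounds

Fix a reference configuration of the model and $\epsilon\in(0,1/2)$. Consider the configurations that keep $\nu_i$, $f_1,\dots,f_T$ and $P_1,\dots,P_N$ unchanged and satisfy three conditions:

- $\beta$ and $f_{T+1}$ are within $\epsilon$ of their reference values;
- the density of $\alpha+e_{0t}$ is within a factor $1\pm\epsilon$ of its reference;
- the loading matrix belongs to a set $\mathcal L$.

Let $\mathcal R_\epsilon(\mathcal L)$ be the infimum over all forecasts of the largest value of $\mathbb E(\hat y-y^*)^2$ on these configurations. We use three sets of loadings:

- $\mathcal L_1$ contains only the reference $\Lambda$.
- $\mathcal L_2$ contains the matrices whose rows have norm at most $C_1$ and whose information matrix lies between $(1-\epsilon)J$ and $(1+\epsilon)J$. Here $C_1\ge C_0$ is a sufficiently large constant.
- $\mathcal L_3$ contains the members of $\mathcal L_2$ whose $G_N$ is within Prokhorov distance $\epsilon$ of $G$.

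**Assumption F.** For $1\le i\le N$ and all real $v$, the density $p_i$ of $P_i$ satisfies

$$
\int\frac{\{p_i'(u+v)-p_i'(u)\}^2}{p_i(u+v)+p_i(u)}\,du\le C_0|v| .
$$

The normal, logistic, Student and Laplace densities all satisfy this condition.

**Theorem 3.** *Let the reference configuration satisfy Assumptions A–C, with all $P_i$ in a fixed regular family and $\delta\to0$. Fix $\epsilon$.*

*(a) We have*
$$
\mathcal R_\epsilon(\mathcal L_1)\ge\frac{\sigma_0^2}T+\frac{\|f_{T+1}\|^2}{T\mathcal I_0}+\beta'J^{-1}\beta-o(\rho).
$$
*For forecasts that are affine in $x_{T+1}$ given the estimation sample, this holds with $\Lambda'\Omega^{-1}\Lambda$ in place of $J$, where $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_N^2)$.*

*(b) Under Assumption F, $\mathcal R_\epsilon(\mathcal L_2)\ge V-o(\rho)$.*

*(c) Under Assumptions E and F, $\mathcal R_\epsilon(\mathcal L_3)\ge(T/N)\beta'K_G^{-1}\beta-o(\rho)$.*

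*The bounds (b) and (c) are exact. In each case, the gap between the minimax risk and the stated leading term, divided by $\rho$, vanishes as $N,T\to\infty$ and then $\epsilon\to0$.*

**Remark 2.** The condition $\rho\to0$ cannot be dropped. Keep the other hypotheses of (b), let $T\to\infty$ with $N\le T^2$, and let $\beta$ be a unit eigenvector for the smallest eigenvalue of $J$. If $\rho\not\to0$, then $\mathcal R_\epsilon(\mathcal L_2)\not\to0$. For such errors and $N=o(T^2)$, Theorem 1 thus covers every strength at which uniformly consistent forecasting is possible.

### 2.6 Comparison with SEM, PLS and PCA

**Corollary 1.** *Under Assumptions A–C, let $\mu\asymp N$, $\min(N,T)\to\infty$ and $\eta=1/\log\min(N,T)$. With no further condition on the errors, Algorithm 2 satisfies*

$$
\mathrm{MSFE}\le\sigma_0^2+\frac{\sigma_0^2(1+\|f_{T+1}\|^2)}T+\beta'(\Lambda'\Omega^{-1}\Lambda)^{-1}\beta+o\Big(\frac1N+\frac1T\Big).
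$$

Formula (1) has no term for the intercept, although SEM estimates it by $\bar y$, whose variance is $\sigma_0^2/T$. Theorem 3(a) shows that this cost is unavoidable when the intercept and the error law are unknown. If $\alpha$ is known, the forecast $\hat y-\bar y+\alpha$ satisfies Theorem 1 and Corollary 1 without that term.

With the intercept treated alike, our bound is never larger than (1) to this order, and it needs no relation between $N$ and $T$. For Laplace errors, $\mathcal I_i=2/\sigma_i^2$, so Theorem 1 halves both estimation terms in (1).

SEM, PCA, PLS, supervised PCA, ridge and the elastic net are all affine in $x_{T+1}$. By Theorem 3(a), none of them can obtain the reduction from $\beta'(\Lambda'\Omega^{-1}\Lambda)^{-1}\beta$ to $\beta'J^{-1}\beta$ uniformly, even with known loadings.

## 3 Conclusions

For independent, regular and smooth errors, and under our growth conditions, (2) is the exact worst-case cost of forecasting with latent factors. When $\Lambda'\Lambda$ is of order $N/T$ and $T\ll N\ll T^2$, formula (3) gives the cost for each distribution of the loadings.

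Dependent errors, an unknown number of factors, and panels with $N$ of order $T^2+T\mu$ or larger are not covered. We have not found the distribution-specific constant for $\mu\ll N/T$, and we have not studied numerical performance.

## Appendix A: Preliminary lemmas

Constants $C,c$ depend only on $r$ and $C_0$, and on the regular family, $\Sigma$, $G$ and $h$ where these appear. We write $a\lesssim b$ for $a\le C\eta^{-c}b$. In Appendices A and B, $\eta$ is small and $\delta$ is below a large power of $\eta$.

The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a random element. We often use the inequality $\|\sum_jX_j\|_4^2\le C\sum_j\|X_j\|_4^2$ for independent centered elements of a Hilbert space. Since $N/T\le\delta(T+\mu)$, we have for $\delta\le1$

$$
\frac N{\mu T^2}\le\rho\delta,\qquad\frac{N^2}{\mu^2T^3}\le\delta\Big(\frac N{\mu T^2}+\frac N{T\mu^2}\Big)\le2\rho\delta. \tag{5}
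$$

**Lemma 1.** *(i) We have $\|\psi_P\|_{\mathcal H}\le1/\eta$ and $\operatorname{Var}_P\psi_P\le\mathbb E_P\psi_P'=\mathcal I_\eta(P)\le1/\eta$. Translating $P$ translates $\psi_P$.*

*(ii) $\mathcal I_\eta(P)\uparrow\mathcal I(P)$ as $\eta\downarrow0$. If the limit is finite and $\varphi=-p'/p$, then $\operatorname{Var}_P(\psi_P-\varphi)\le\mathcal I(P)-\mathcal I_\eta(P)$.*

*(iii) Under Assumption B, $a_i\ge\sigma_i^{-2}-C\eta^{4/7}$. In particular, $a_i\ge c_0>0$ for small $\eta$.*

*Proof.* The norm of $\mathcal H$ dominates the supremum norms of $\psi$, $\psi'$ and $\psi''$. Evaluation of $\psi$ and $\psi'$ at $u$ is therefore represented by elements $\Phi_u,\dot\Phi_u\in\mathcal H$ that have norm at most one and are 1-Lipschitz in $u$. The first-order condition for (4) is

$$
\psi_P=(\operatorname{Cov}_P\Phi_e+\eta)^{-1}\mathbb E_P\dot\Phi_e . \tag{6}
$$

This gives (i).

By Huber (1981, Theorem 4.2), $\mathcal I(P)$ is the supremum of $2\mathbb E\psi'-\mathbb E\psi^2$ over smooth compactly supported $\psi$. Hence $\lim\mathcal I_\eta\ge\mathcal I$. If $\mathcal I<\infty$, integration by parts gives $2\mathbb E\psi'-\operatorname{Var}\psi=\mathcal I-\operatorname{Var}(\psi-\varphi)$. This proves (ii).

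For (iii), let $g$ be smooth and compactly supported, with $g(u)=u$ on $[-1,1]$ and $|g(u)|\le|u|$. At $\psi(u)=\sigma_i^{-2}Lg(u/L)$, the criterion is at least $\sigma_i^{-2}-C(L^{-4}+\eta L^3)$. Take $L=\eta^{-1/7}$. ∎

From now on, $\psi_i=\psi_{P_i}$ and $\psi_i^\circ=\psi_i-\mathbb E_{P_i}\psi_i$.

**Lemma 2.** *Apply Algorithm 1 to $u_t=c_*+b'\dot z_t-d_t+e_t$, $t=1,\dots,n$. Suppose that:*

- *the $e_t$ are independent with a common law $P$ as in Assumption B, and $c_*,z_t,d_t$ are nonrandom;*
- *$\|b\|\le C_0$, and the eigenvalues of $S$ lie in $[1/2,2]$;*
- *$q:=n^{-1/2}+(\operatorname{avg}d_t^2)^{1/2}\lesssim1$.*

*Let $g_t$ be nonrandom with $\operatorname{avg}\|g_t\|^4\lesssim1$, and put $\chi^2=\operatorname{avg}\|\dot z_t-g_t\|^2$. Write $\psi=\psi_P$, $a=\mathcal I_\eta(P)$ and $\tilde\psi=\hat\psi(c_*+\cdot)$, viewed as an element of $\mathcal H$. Then*

$$
\|\hat b-b\|_4+\|\tilde\psi-\psi\|_4+\|\hat a-a\|_4\lesssim q, \tag{7}
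$$

$$
\big\|\hat b-b-(aS)^{-1}\operatorname{avg}\dot z_t\psi^\circ(e_t)\big\|_2\lesssim\|\operatorname{avg}\dot z_td_t\|+\chi q+q^{3/2}. \tag{8}
$$

*Proof.* Since $\tilde b-b=S^{-1}\operatorname{avg}\dot z_t(e_t-d_t)$, we have $\|\tilde b-b\|_4\lesssim q$. The residuals are $c_*+e_t+\Delta_t$, with $\Delta_t=-(\tilde b-b)'\dot z_t-d_t$. Thus $\bar\Delta=(\operatorname{avg}\Delta_t^2)^{1/2}$ satisfies $\|\bar\Delta\|_4\lesssim q$.

The empirical mean and covariance in (6) change by at most $C\bar\Delta$ when $e_t+\Delta_t$ is replaced by $e_t$. After this replacement, they are within $Cn^{-1/2}$ of their population values in $L^4$, using the Hilbert–Schmidt norm for the covariance. The resolvent identity then gives (7) for $\tilde\psi$ and $\hat a$.

Let $\Xi=\operatorname{avg}\dot z_t\otimes(\Phi_{e_t}-\mathbb E\Phi_{e_t})$, so that $\|\Xi\|_4\lesssim n^{-1/2}$. Because $\sum_t\dot z_t=0$, we have $\|b^\circ-\tilde b\|\lesssim\|\Xi\|+\bar\Delta$. This gives (7) for $b^\circ$.

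Next put $R_t=\tilde\psi(e_t+\Delta_t)-\tilde\psi(e_t)-a\Delta_t$. Then

$$
\operatorname{avg}\dot z_t\hat\psi(\hat u_t)=\operatorname{avg}\dot z_t\psi^\circ(e_t)-aS(\tilde b-b)-a\operatorname{avg}\dot z_td_t+\operatorname{avg}\dot z_t(\tilde\psi-\psi)(e_t)+\operatorname{avg}\dot z_tR_t .
$$

The fourth term is at most $\|\tilde\psi-\psi\|_{\mathcal H}\|\Xi\|$, which is $\lesssim q^2$ in $L^2$. In the fifth, $|R_t|\lesssim|\Delta_t|$, so replacing $\dot z_t$ by $g_t$ costs $\lesssim\chi q$. Since $\min(|\Delta|,\Delta^2)\le|\Delta|^{3/2}$,

$$
|R_t-\{\psi'(e_t)-a\}\Delta_t|\lesssim\|\tilde\psi-\psi\|_{\mathcal H}|\Delta_t|+|\Delta_t|^{3/2}.
$$

By Hölder's inequality, this remainder contributes $\lesssim q^{3/2}$ in $L^2$.

Also $\max_t\|g_t\|\lesssim n^{1/4}$. The centered averages of $g_t\dot z_t'\{\psi'(e_t)-a\}$ and $g_td_t\{\psi'(e_t)-a\}$ therefore have $L^4$ norms $\lesssim n^{-1/4}$ and $\lesssim n^{-1/4}q$. Hence $\operatorname{avg}g_t\{\psi'(e_t)-a\}\Delta_t$ is $\lesssim q^{3/2}$ in $L^2$.

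Substitute these bounds in the definition of $b^\circ$. Replacing $\hat a$ by $a$ in the first two terms costs $\lesssim q^2$, and (8) follows for $b^\circ$.

Finally, $\hat b\ne b^\circ$ forces $\|b^\circ-b\|\ge\max(1,\|b\|)$. Thus $\|\hat b-b^\circ\|\le2\min(\|b^\circ-b\|,\|b^\circ-b\|^2)$, and both bounds pass to $\hat b$. ∎

With $4+\varepsilon$ moments, the next lemma follows from decoupling and Vershynin (2011). We need it with exactly four, and we use two published bounds.

- Latała (2005): an $m\times n$ matrix with independent centered entries whose fourth moments are at most $D^2$ has expected norm at most $C\sqrt{D(m+n)}$.
- Brailovskaya and van Handel (2024), after dilation and Young's inequality: let $Y$ be a sum of independent centered $n\times n$ matrices, each of norm at most $L$. Put $\sigma^2=\max(\|\mathbb EYY'\|,\|\mathbb EY'Y\|)$ and $v^2=\|\operatorname{Cov}(\operatorname{vec}Y)\|$. Then $\mathbb E\|Y\|\le C\{\sigma+v\log^{3/2}(2n)+L\log^2(2n)\}$.

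**Lemma 3.** *If $E$ is $m\times n$, with independent centered entries whose fourth moments are at most $C_0$, then $\mathbb E\|E'E-\mathbb EE'E\|\le C(\sqrt{mn}+n)$.*

*Proof.* By adding zero rows, assume $m\ge n$. The centered diagonal has expected squared Frobenius norm at most $Cmn$.

The off-diagonal part equals four times the average of $\Pi E'E(I-\Pi)$ over coordinate projections $\Pi$. Its expected norm is thus at most $4\mathbb E\|E'\tilde E\|$, where $\tilde E$ is an independent copy of $E$. At the cost of a factor two, give the entries of $\tilde E$ independent random signs.

Call an entry large if it exceeds $n^{1/3}$ in absolute value. Write $\tilde E=E_0+E_1+E_2$. Here $E_0$ holds the entries that are not large, $E_1$ holds the large entries that are alone in their row, and $E_2$ holds the rest.

Given $E$, apply the second bound to $E'E_0$, with $\sigma\le C\sqrt n\|E\|$, $v\le C\|E\|$ and $L=n^{1/3}\|E\|$. Together with Latała's bound for $E$, this gives $\mathbb E\|E'E_0\|\le C\sqrt{mn}$.

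The columns of $E_1$ have disjoint supports. Given $\tilde E$, the entries of $E'E_1$ are therefore independent and centered. Their fourth moments are at most $CD^2$, where $D=\max_t\sum_i\tilde e_{it}^2$. The diagonal estimate gives $\mathbb ED\le Cm$, so Latała's bound gives $\mathbb E\|E'E_1\|\le C\sqrt{mn}$.

Finally, $\mathbb E\tilde e_{it}^21\{\text{large}\}\le Cn^{-2/3}$, and the rest of the row contains a large entry with probability at most $Cn^{-1/3}$. Hence $\mathbb E\|E'E_2\|_F^2\le Cn\,\mathbb E\|E_2\|_F^2\le Cmn$. ∎

To handle factors of unequal strength, put

$$
R=\sqrt\mu\,M^{-1/2},\qquad\ell_i=\|R\lambda_i\| .
$$

Then $\|R\|=1$, $\ell_i\le C_0$, $\sum_i\ell_i^2=r\mu$ and $\sum_i\ell_i\le\sqrt{rN\mu}$.

Let $\omega_0$ measure the imbalance of the split. It is $\|M^{-1/2}\Lambda_{\mathcal S}'\Lambda_{\mathcal S}M^{-1/2}-I_r/2\|$ plus the sum of $\|\operatorname{avg}f_t\|+\|\operatorname{avg}f_tf_t'-I_r\|$ over $\mathcal B$, $\mathcal C$ and the four parts of $\mathcal A$.

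Convex moments under sampling without replacement are at most those under sampling with replacement (Hoeffding, 1963). Also $T^{-1}\sum_t\|f_t\|^8\le C_0^2T$. Expanding fourth moments gives $\mathbb E\omega_0^4\lesssim\mu^{-2}+T^{-2}\le\rho^2$.

**Lemma 4.** *There is an event, determined by the split and the data in $\mathcal A$, whose complement has probability $\lesssim\rho^{3/2}$ and on which the following holds. An invertible affine map sends $z_t$ to $f_t+R\xi_t$ for all $t\notin\mathcal A$. Here $\xi_t$ is linear in $(e_{it})_{i\in\mathcal S}$ and has conditional fourth moment $\lesssim\rho^2$.*

*Proof.* Fix a split with $\omega_0\le1/8$. Take one of the first three parts of $\mathcal A$, of length $n$, with demeaned data matrix $X$ and error matrix $E$. Let $\Pi$ project on the span of $\Lambda_{\mathcal S}$. Put $s=\sum_{i\in\mathcal S}\sigma_i^2$ and $D=\|E'(I-\Pi)E-sI_n\|$.

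The demeaned signal has squared $r$th singular value at least $n\mu/4$, and $\mathbb E\|\Pi E\|_F^2\le Cn$. By Lemma 3 and Markov's inequality, except with probability $\lesssim\sqrt\rho$, the squared $r$th singular value of $\Pi X$ is at least $n\mu/8$ and $D\le n\mu/32$.

For a unit vector $v$ in the leading $r$-dimensional right singular space of $X$, Weyl's inequality on the space of demeaned vectors then gives

$$
\|Xv\|^2\ge n\mu/8+s-D,\qquad\|(I-\Pi)Xv\|^2\le s+D .
$$

It follows that $\|\Pi Xv\|^2/\|Xv\|^2\gtrsim\mu/(\mu+N/T)\ge1/(\mu\rho)$. This bounds the squared cosines of all principal angles between the estimated and true loading spaces.

The three parts are independent given the split, so all three fail with probability $\lesssim\rho^{3/2}$. Let $U$ be an orthonormal basis of the combined span. If any part succeeds, $\tilde\Lambda=U'\Lambda_{\mathcal S}$ satisfies

$$
\tilde\Lambda'\tilde\Lambda\gtrsim M/(\mu\rho)\succeq I_r/\rho .
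$$

On the fourth part, $\mathbb E\|U'E\|_F^4\le Cn^2$. Except with probability $\lesssim\rho^2$, the projected noise therefore has norm at most one third of the $r$th singular value of the projected signal. Every unit vector in the span of the new principal directions $\tilde U$ then lies within $1/2$ of the span of $\tilde\Lambda$.

Hence $H=\tilde U'\tilde\Lambda$ satisfies $H'H\gtrsim R^{-2}/\rho$. Take $\xi_t=R^{-1}H^{-1}\tilde U'U'(e_{it})_{i\in\mathcal S}$, and note that $\|R^{-1}H^{-1}\|^2\lesssim\rho$. ∎

## Appendix B: Proofs of the upper bounds

### B.1 An expansion for both sets of weights

Consider one of the $2k$ forecasts. Invertible affine changes of $z_t$ or $s_t$ leave it unchanged. In Algorithm 3, a change of $z_t$ only rotates or reflects the $W_i$, and the kernel is isotropic. We may therefore take $z_t=f_t+R\xi_t$ on the event of Lemma 4.

Let $\mathcal F_0$ be generated by the split and the predictors in $\mathcal S$ at dates in $\mathcal A\cup\mathcal B$. Let $\mathcal F_1$ add the predictors in $\mathcal Q$ at dates in $\mathcal B$. Put

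$$
\omega=\sqrt\rho+\omega_0+(\operatorname{avg}_{\mathcal B}\|\xi_t\|^4)^{1/4},\qquad q_i=T^{-1/2}+\ell_i\omega .
$$

Let $\mathcal E\in\mathcal F_0$ be the event of Lemma 4 intersected with $\{\omega\le\delta^{1/8}\}$. Then $\mathbb E1_{\mathcal E}\omega^4\lesssim\rho^2$ and $\mathbb P(\mathcal E^c)\lesssim\rho\sqrt\delta$.

On $\mathcal E$, apply Lemma 2 given $\mathcal F_0$, with $g_t=\dot z_t$ and $d_t=\lambda_i'R\xi_t$. Define

$$
\kappa_i=q_i+\|\hat\lambda_i-\lambda_i\|+\|\tilde\psi_i-\psi_i\|_{\mathcal H}+|\hat a_i-a_i|,\qquad v_i=a_i^{-1}\operatorname{avg}_{\mathcal B}f_t\psi_i^\circ(e_{it}).
$$

Given $\mathcal F_0$, the estimates are independent over $i\in\mathcal Q$, and $\kappa_i\lesssim1$. The linear term in (8) has mean zero, and $\operatorname{avg}_{\mathcal B}\|S^{-1}\dot z_t-f_t\|^2\lesssim\omega^2$. Conditionally on $\mathcal F_0$, we obtain

$$
\begin{gathered}
\|\kappa_i\|_4\lesssim q_i,\qquad\|\mathbb E(\hat\lambda_i-\lambda_i)\|\lesssim\ell_i\omega+T^{-3/4},\\
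\|\hat\lambda_i-\lambda_i-v_i\|_2\lesssim\ell_i\omega+T^{-3/4}+\omega T^{-1/2}.
\end{gathered} \tag{9}
$$

Both algorithms have $\|w_i-\hat\lambda_i\|\lesssim T^{-1/2}$, so $\|Rw_i\|\lesssim\ell_i+\kappa_i$. Put $\Gamma=\sum_{i\in\mathcal Q}\hat a_iw_i\lambda_i'$.

**Lemma 5.** *Let $\mathcal G\in\mathcal F_1$ be a subset of $\mathcal E$ on which $\|(R\Gamma R/\mu)^{-1}\|\le C$. On $\mathcal G$, put $\zeta_t=\Gamma^{-1}\sum_{i\in\mathcal Q}w_i\psi_i^\circ(e_{it})$. The forecast minus $y^*$ equals*

$$
\operatorname{avg}_{\mathcal C}e_{0t}+a_0^{-1}f_{T+1}'\operatorname{avg}_{\mathcal C}f_t\psi_0^\circ(e_{0t})+1_{\mathcal G}\beta'\zeta_{T+1}
$$

*plus a remainder of mean square $\lesssim\rho\sqrt\delta+\mathbb P(\mathcal G^c)$.*

*Proof. The index.* For $t\in\mathcal C\cup\{T+1\}$, let $\Delta_{it}=-(\hat\lambda_i-\lambda_i)'\dot z_t-\lambda_i'R\xi_t$. The expression in braces in Step 4 equals

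$$
\hat a_i\lambda_i'(f_t-\bar z_{\mathcal B})+\tilde\psi_i(e_{it}+\Delta_{it})-\hat a_i\Delta_{it}.
$$

Up to an additive constant, therefore, $\Gamma^{-1}s_t=f_t+\zeta_t+\tilde\zeta_t$, where

$$
\tilde\zeta_t=\Gamma^{-1}\sum_{i\in\mathcal Q}w_ir_{it},\qquad r_{it}=\tilde\psi_i(e_{it}+\Delta_{it})-\hat a_i\Delta_{it}-\int\tilde\psi_i\,dP_i-\psi_i^\circ(e_{it}).
$$

On $\mathcal G$, $\|\Gamma^{-1}w_i\|\lesssim(\ell_i+\kappa_i)/\mu$. Given $\mathcal F_1$, the $\zeta_t$ are independent and centered. By (9) and Minkowski's inequality,

$$
\mathbb E1_{\mathcal G}\|\zeta_t\|^4\lesssim\mathbb E1_{\mathcal E}\Big\{\mu^{-2}\sum_i(\ell_i+\kappa_i)^2\Big\}^2\lesssim\rho^2. \tag{10}
$$

Put $Y_t=1+\|f_t\|+\|\xi_t\|/\sqrt\rho$, so that $|\Delta_{it}|\lesssim\kappa_iY_t$. Given $\mathcal F_1$ and $\xi_t$, the $r_{it}$ are independent over $i$, with standard deviation $\lesssim\kappa_iY_t$. By Taylor's theorem, their means are $\lesssim\kappa_i|\Delta_{it}|+\Delta_{it}^2\lesssim\kappa_i^2Y_t^2$ in absolute value. Hence $\mathbb E(\|\tilde\zeta_t\|^2\mid\mathcal F_1)\lesssim(1+\|f_t\|^4)\Theta$, where

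$$
\Theta=\mu^{-2}\sum_i(\ell_i+\kappa_i)^2\kappa_i^2+\Big\{\mu^{-1}\sum_i(\ell_i+\kappa_i)\kappa_i^2\Big\}^2 .
$$

The $\kappa_i$ are conditionally independent and $\lesssim1$, so

$$
\begin{aligned}
\mathbb E(\Theta\mid\mathcal F_0)&\lesssim\mu^{-2}\sum_i(\ell_i^2q_i^2+q_i^4)+\Big\{\mu^{-1}\sum_i(\ell_iq_i^2+q_i^3)\Big\}^2\\
&\lesssim\frac{\omega^2}\mu+\frac N{\mu^2T^2}+\omega^4+\frac N{\mu T^2}+\frac{N^2}{\mu^2T^3}.
\end{aligned}
$$

By (5), $\mathbb E1_{\mathcal E}\Theta\lesssim\rho\delta$.

*The last regression.* Put $\bar\omega=\omega_1+\omega_2$, where

$$
\omega_1=\sqrt\rho+\omega_0+(\operatorname{avg}_{\mathcal C}\|\zeta_t\|^2)^{1/2}+\|\zeta_{T+1}\|,\qquad\omega_2=(\operatorname{avg}_{\mathcal C}\|\tilde\zeta_t\|^2)^{1/2}+\|\tilde\zeta_{T+1}\| .
$$

We have shown that $\mathbb E1_{\mathcal G}\omega_1^4\lesssim\rho^2$ and $\mathbb E1_{\mathcal G}\omega_2^2\lesssim\rho\delta$. The event $\mathcal G_1=\mathcal G\cap\{\bar\omega\le1/10\}$ therefore satisfies

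$$
\mathbb P(\mathcal G\setminus\mathcal G_1)\lesssim\rho\delta,\qquad\mathbb E1_{\mathcal G_1}\bar\omega^3\lesssim\rho\sqrt\delta .
$$

Condition on the split and all the predictors. On $\mathcal G_1$, apply Lemma 2 with regressor $f_t+\zeta_t+\tilde\zeta_t$, with $g_t=f_t$ and with $d_t=\beta'(\zeta_t+\tilde\zeta_t)$. Then $q,\chi\lesssim\bar\omega$, so $\|\hat b-\beta\|_4\lesssim\bar\omega$ and

$$
\|\hat b-\beta-a_0^{-1}\operatorname{avg}_{\mathcal C}f_t\psi_0^\circ(e_{0t})\|_2\lesssim\|\operatorname{avg}_{\mathcal C}f_t\zeta_t'\|+\omega_2+\bar\omega^{3/2}.
$$

Put $D=\zeta_{T+1}+\tilde\zeta_{T+1}-\operatorname{avg}_{\mathcal C}(\zeta_t+\tilde\zeta_t)$. Before truncation, the forecast minus $y^*$ is

$$
\operatorname{avg}_{\mathcal C}e_{0t}+(\hat b-\beta)'(f_{T+1}-\bar f_{\mathcal C}+D)+\beta'D .
$$

On $\mathcal G$, both $\operatorname{avg}_{\mathcal C}\zeta_t$ and $\operatorname{avg}_{\mathcal C}f_t\zeta_t'$ have mean square $\lesssim\rho/T$. The expansion follows on $\mathcal G_1$ for the untruncated forecast.

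The factor in Step 5 differs from $\beta'f_{T+1}$ by a variable whose conditional $L^4$ norm is $\lesssim\bar\omega$. Truncation changes the factor by at most the square of that variable, which is absorbed in the remainder.

Off $\mathcal G_1$, the forecast error and the first two leading terms have conditional mean square $\lesssim1$. The third leading term is handled by (10) and the Cauchy–Schwarz inequality. ∎

### B.2 Proof of Theorem 1 and Corollary 1

Here $w_i=\hat\lambda_i$. Write

$$
\frac{R(\Gamma-J_\eta/2)R}\mu=\frac1\mu\sum_{i\in\mathcal Q}R(\hat a_i\hat\lambda_i-a_i\lambda_i)(R\lambda_i)'+\frac1\mu\sum_{i=1}^N\big(1_{i\in\mathcal Q}-\tfrac12\big)a_iR\lambda_i\lambda_i'R .
$$

The second sum has $L^4$ norm $\lesssim\mu^{-1/2}$. So does the first after centering given $\mathcal F_0$, because its terms are independent and $\lesssim\ell_i/\mu$. By (9), the conditional mean of the first sum is

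$$
\lesssim\mu^{-1}\sum_i\ell_i(\ell_i\omega+T^{-3/4})\lesssim\omega+\{N^2/(\mu^2T^3)\}^{1/4}.
$$

By (5), the matrix on the left thus has fourth moment $\lesssim\rho\delta$ on $\mathcal E$. Let $\mathcal G$ be the part of $\mathcal E$ where its norm is at most $c_0/4$. Since $RJ_\eta R/\mu\succeq c_0I_r$, Lemma 5 applies, with $\mathbb P(\mathcal G^c)\lesssim\rho\sqrt\delta$.

We make three replacements in $1_{\mathcal G}\zeta_{T+1}$.

- Replace $\Gamma^{-1}$ by $2J_\eta^{-1}$. By Cauchy–Schwarz and the calculation in (10), the mean square cost is $\lesssim\rho\sqrt{\rho\delta}$.
- Replace $\hat\lambda_i$ by $\lambda_i+v_i$. By (9), the cost is $\lesssim\mu^{-2}\mathbb E1_{\mathcal E}\sum_i(\ell_i^2\omega^2+T^{-3/2}+\omega^2/T)\lesssim\rho\sqrt\delta$.
- Remove the indicator. The variable now has fourth moment $\lesssim\rho^2$, so the cost is $\lesssim\rho^{3/2}$.

Now average the $2k$ expansions. Each predictor is in $\mathcal Q$ half the time. Over the $k$ shifts, each date is in $\mathcal C$ once and in $\mathcal B$ exactly $k-2$ times. Unequal fold sizes change the weights by a factor $1+O(k/T)$. Therefore $\hat y-y^*$ equals

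$$
L=\frac1T\sum_{t\le T}e_{0t}+\frac{f_{T+1}'}{a_0T}\sum_{t\le T}f_t\psi_0^\circ(e_{0t})+\beta'J_\eta^{-1}\sum_{i=1}^N\Big\{\lambda_i+\frac1{a_iT}\sum_{t\le T}f_t\psi_i^\circ(e_{it})\Big\}\psi_i^\circ(e_{i,T+1})
$$

plus a remainder of mean square $\lesssim\rho\sqrt\delta$. With $\tau_i=\operatorname{Var}\psi_i(e_{it})$, Assumption A gives

$$
\mathbb EL^2=\frac{\sigma_0^2}T+\frac{\tau_0\|f_{T+1}\|^2}{a_0^2T}+\sum_{i=1}^N\tau_i(\lambda_i'J_\eta^{-1}\beta)^2+\frac{\|J_\eta^{-1}\beta\|^2}T\sum_{i=1}^N\frac{\tau_i^2}{a_i^2}.
$$

Since $\tau_i\le a_i$ and $\mathbb EL^2\le C\rho$, the inequality of Theorem 1 follows by Cauchy–Schwarz.

For a regular family, Lemma 1(ii) shows that $a_i/\mathcal I_i\to1$ and $\tau_i/\mathcal I_i\to1$ uniformly. Hence $\|J_\eta^{-1}-J^{-1}\|=o(1/\mu)$ and $\mathbb EL^2=V+o(\rho)$.

Corollary 1 follows from Lemma 1(iii), since the loading term is then $O(1/(NT))$. The statement for known $\alpha$ holds because $\bar y-\alpha$ is exactly the first term of $L$. ∎

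### B.3 Proof of Theorem 2

Fix $h$. All eigenvalues of $M$ are of order $N/T$, and $\rho\asymp T/N$. Also $\sum_i\|\theta_i\|^2\le CN$ and $\max_i\|\theta_i\|^2\le CT$. Call an event *likely* if its complement has probability $\lesssim\rho\delta^{1/4}$, where the constant may depend on a fixed tolerance.

*Ideal weights.* Put

$$
\tilde\theta_i=(|\mathcal B|a_i)^{1/2}\lambda_i,\quad Z_i=(|\mathcal B|a_i)^{1/2}v_i,\quad W_i^0=\tilde\theta_i+Z_i,\quad w_i^0=(|\mathcal B|a_i)^{-1/2}\hat m(W_i^0).
$$

The function $\hat m(w)-w$ is bounded and Lipschitz, with constants that depend only on $h$ and $r$. On $\mathcal E$, each of $\|W_i-W_i^0\|$, $\sqrt T\|w_i-w_i^0\|$ and $\sqrt T\|\hat a_iw_i-a_iw_i^0\|$ is therefore $\lesssim\Upsilon_i$, where

$$
\Upsilon_i=\sqrt T\|\hat\lambda_i-\lambda_i-v_i\|+(\omega+|\hat a_i-a_i|)(1+\|\theta_i\|+\|Z_i\|).
$$

Given $\mathcal F_0$, (9) yields $\|\Upsilon_i\|_2\lesssim\delta^{1/8}(1+\|\theta_i\|)$ and $\|\Upsilon_i\|_4\lesssim1+\omega\|\theta_i\|$. Hence $N^{-1}\sum_{i\in\mathcal Q}\Upsilon_i^2$ has conditional mean $\lesssim\delta^{1/4}$ and conditional variance $\lesssim1/N+\omega^4T/N\lesssim\rho\sqrt\delta$. By Chebyshev's inequality, it is likely to be at most $\delta^{1/8}$.

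*Cross-sectional averages.* Regularity and $k\to\infty$ give $\tilde\theta_i=(1+o(1))\theta_i$ uniformly. Fix a partition of the dates whose contribution to $\omega_0$ is at most $\delta^{1/8}$. The $Z_i$ are independent and centered, and each of their moments is $\lesssim1$. Their covariances tend to $I_r$ and their summands are $\lesssim T^{-1/4}$. They therefore converge in law to $\mathcal N(0,I_r)$, uniformly in $i$.

Let $g$ be bounded and Lipschitz. Consider $2/N$ times the sum over $i\in\mathcal Q$ of

$$
g(W_i^0)\,(1,\tilde\theta_i',W_i^{0\prime}),\qquad W_i^0\tilde\theta_i',\qquad W_i^0W_i^{0\prime}.
$$

Average over the coins as well as the errors. The first mean converges to $\mathbb Eg(W)(1,\theta',W')$, by weak convergence and bounded second moments. The other two converge to $\Sigma$ and $\Sigma+I_r$. The fourth central moments are

$$
\lesssim N^{-4}\Big\{\sum_i(1+\|\theta_i\|^2)^2\Big\}^2\lesssim\rho^2 .
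$$

Each average is thus likely to be within any fixed distance of its limit.

It follows that the empirical law of the $W_i$ is likely to lie in any given weak neighborhood of the law of $W$. Translates of the kernel and of its gradient are uniformly bounded and Lipschitz. So $\hat m$ is likely to be uniformly close to

$$
m_h(w)=w+\frac{\nabla p_h(w)}{p_h(w)+h},
$$

where $p_h$ is the density of $G*\mathcal N(0,(1+h^2)I_r)$. By Cauchy–Schwarz, $(2T/N)\Gamma$ and $(2T/N)\sum_{i\in\mathcal Q}\tau_iw_iw_i'$ are likely to be within any fixed distance of, respectively,

$$
A_h=\Sigma+\mathbb E\{m_h(W)-W\}\theta',\qquad B_h=\Sigma+I_r+\mathbb E\{m_h(W)m_h(W)'-WW'\}.
$$

*Small bandwidth.* As $h\to0$, $m_h(w)$ converges to $w+\nabla\log p_0(w)$. By Tweedie's formula, this equals $\mathbb E(\theta\mid W=w)$.

For $h\le1$, Jensen's inequality under the posterior gives $\|\nabla\log p_h\|^2\le C\log(1/p_h)$. Also $p_h(w)\ge c\exp(-C\|w\|^2)$. Thus $\|m_h(w)\|\le C(1+\|w\|)$, and the convergence holds in $L^2$. Both $A_h$ and $B_h$ therefore tend to $K_G$.

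*Conclusion.* For small $h$, apply Lemma 5 with $\mathcal G$ the part of $\mathcal E$ on which the two approximations hold to a small tolerance. The remainder has mean square $o(\rho)$. So do the first two leading terms, since $1/T\le C\rho\delta$ here.

Up to an error that vanishes with the tolerance, the third term has mean square at most $(2T/N)\beta'A_h^{-1}B_h(A_h^{-1})'\beta$. Exchanging $\mathcal S$ and $\mathcal Q$ gives an uncorrelated term, because it uses different errors at date $T+1$. Averaging the pair halves the bound, and averaging over shifts cannot increase it. Let the tolerance and then $h$ tend to zero. ∎

## Appendix C: Proof of Theorem 3

We use the van Trees inequality (Gill and Levit, 1995). Let $\vartheta$ have a smooth compactly supported prior with information matrix $\mathbf I_\pi$, and let the model have information $\mathbf I(\vartheta)$. Every estimator of a smooth function $y^*(\vartheta)$ then has Bayes risk at least

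$$
(\mathbb E\nabla y^*)'\{\mathbb E\mathbf I(\vartheta)+\mathbf I_\pi\}^{-1}(\mathbb E\nabla y^*).
$$

The inequality requires densities that are absolutely continuous along lines in $\vartheta$, with centered square-integrable scores. Finite Fisher information ensures this below, and it passes to mixtures by Fubini's theorem. Note that $c\le\mathcal I_i\le C$ in a regular family.

### C.1 Reduction, and part (a)

Give $\Lambda$ a prior with mass $o(\rho)$ outside $\mathcal L$. Suppose that, with $\Lambda$ integrated out, the information about $f_{T+1}$ in the predictors is at most $(1+o(1))K$, uniformly for bounded $f_{T+1}$. Suppose also that $K\succeq cI_r/\rho$. We claim that

$$
\mathcal R_\epsilon(\mathcal L)\ge\frac{\sigma_0^2}T+\frac{\|f_{T+1}\|^2}{T\mathcal I_0}+\beta'K^{-1}\beta-o(\rho). \tag{11}
$$

Let $g$ be a smooth truncation of the identity, standardized to mean zero and variance one under $P_0$. By the fourth moment bound, a high truncation level makes $\gamma=\mathbb Ee_{0t}g(e_{0t})$ uniformly close to $\sigma_0$. Multiply the density of $e_{0t}$ by $1+sg$. The target becomes $y^*=\alpha+s\gamma+\beta'f_{T+1}$.

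Give the coordinates of $(s,\beta,f_{T+1})$ independent smooth symmetric priors of radius $\rho^{1/4}$ around their reference values. The prior information is $O(\rho^{-1/2})=o(1/\rho)$.

The model information is block diagonal, because $\sum_tf_t=0$ and the targets are independent of the predictors. The blocks for $s$ and $\beta$ are $(1+o(1))T$ and $(1+o(1))T\mathcal I_0I_r$. The van Trees inequality now bounds the Bayes risk by the right side of (11), with $\gamma^2$ in place of $\sigma_0^2$.

Forecasts can be truncated to a bounded interval containing the range of $y^*$. Prior mass outside $\mathcal L$ then contributes $o(\rho)$. Raising the truncation level in $g$ proves (11). With known loadings we may take $K=J$, which gives the first claim in (a).

Now let $\hat y=a+w'x_{T+1}$, with $(a,w)$ depending on the estimation sample. Write $f^0$ for the reference value of $f_{T+1}$. Then

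$$
\hat y-y^*=\{a+w'(\nu+\Lambda f^0)-\alpha-s\gamma-\beta'f^0\}+(\Lambda'w-\beta)'(f_{T+1}-f^0)+w'e_{T+1}.
$$

The three terms are orthogonal under the prior. The van Trees inequality for $(s,\beta)$ bounds the first. Write $\operatorname{Cov}f_{T+1}=bI_r$, where $b\asymp\sqrt\rho$. The other two terms have conditional mean square

$$
b\|\Lambda'w-\beta\|^2+w'\Omega w\ge\beta'(\Lambda'\Omega^{-1}\Lambda+I_r/b)^{-1}\beta .
$$

Since $1/b=o(\mu)$, Jensen's inequality in $\beta$ completes (a).

### C.2 Information with unknown loadings

The next lemma shows that a predictor is informative only through the part of its loading that can be learned.

**Lemma 6.** *Let $x_t=\lambda'f_t+e_t$ for $t\le T+1$, where $\lambda$ is bounded, random and independent of the errors. Let the error law satisfy Assumptions B and F and have finite information $\mathcal I$. Put $\lambda^*=\mathbb E(\lambda\mid x_1,\dots,x_T)$ and $D=\lambda-\lambda^*$. For bounded $f_{T+1}$, the information matrix $\mathbf I$ for $f_{T+1}$ satisfies, for every $u$,*

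$$
(u'\mathbf Iu)^{1/2}\le\sqrt{\mathcal I}\,\|u'\lambda^*\|_2+CT^{-1/4}\|u'D\|_4 .
$$

*Proof.* The score in direction $u$ is $\mathbb E\{u'\lambda\,\varphi(e_{T+1})\mid x_1,\dots,x_{T+1}\}$. Write $\lambda=\lambda^*+D$. Since $\lambda^*$ is independent of $e_{T+1}$, its contribution has norm at most $\sqrt{\mathcal I}\|u'\lambda^*\|_2$.

For the contribution of $D$, condition on $x_1,\dots,x_T$ and let $\tilde D$ be a conditionally independent copy. Put $p_1(z)=p(z-f_{T+1}'D)$ and $p_2(z)=p(z-f_{T+1}'\tilde D)$. The variable $z=x_{T+1}-f_{T+1}'\lambda^*$ has density $\bar p=\mathbb Ep_1$.

Because $D$ is centered, its contribution is $-\mathbb E\{u'D\,(p_1'-p_2')\}/\bar p$. By Cauchy–Schwarz and Assumption F, its conditional second moment is at most

$$
2\,\mathbb E\Big\{(u'D)^2\int\frac{(p_1'-p_2')^2}{p_1+p_2}\Big\}\le C\,\mathbb E\{(u'D)^2\|D-\tilde D\|\}.
$$

Unconditionally, this is at most $C\|u'D\|_4^2\|D\|_2$. Comparison with least squares gives $\|D\|_2\le CT^{-1/2}$. ∎

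Conditional expectation is a contraction in $L^4$. So for any estimator $\tilde\lambda$ based on $x_1,\dots,x_T$,

$$
\|u'D\|_4\le2\|u'(\lambda-\tilde\lambda)\|_4. \tag{12}
$$

### C.3 Part (b) and Remark 2

Rotate the factors so that $J=N\operatorname{diag}(s_1,\dots,s_r)$, where $s_l\le C$. Let

$$
K=\Big(J^{-1}+\frac NTJ^{-2}\Big)^{-1}=N\operatorname{diag}\Big(\frac{Ts_l^2}{1+Ts_l}\Big).
$$

For $L\ge1$, multiply the standard normal density by the square of a smooth even cutoff at scale $L$. Then renormalize and rescale to unit variance. The resulting law has support in $[-CL,CL]$, bounded eighth moment, and Fisher information between $1$ and $1+C/L^2$.

Draw $Z_{il}$ independently from this law with $L=\max(1,s_l^{-1/2})$, and set $\lambda_{il}=(s_l/\mathcal I_i)^{1/2}Z_{il}$. These loadings are uniformly bounded. A fourth moment bound for $N^{-1}\sum_iZ_iZ_i'-I_r$ shows that they leave $\mathcal L_2$ with probability $O(N^{-2})=o(\rho)$.

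Let $c_l\le1+Cs_l$ be the information of $Z_{il}$. The van Trees inequality, now applied to $\lambda_i$, gives $\mathcal I_i\mathbb ED_iD_i'\succeq\operatorname{diag}\{(T+c_l/s_l)^{-1}\}$. Therefore

$$
\mathcal I_i\mathbb E\lambda_i^*\lambda_i^{*\prime}\preceq\operatorname{diag}\Big(s_l-\frac{s_l}{Ts_l+c_l}\Big)\preceq\Big(1+\frac CT\Big)\frac KN .
$$

In (12), let $\tilde\lambda$ be the least squares estimator with coordinate $l$ multiplied by $Ts_l/(1+Ts_l)$. This gives

$$
\sum_i\|u'D_i\|_4^2\le CN\sum_l\frac{u_l^2s_l}{1+Ts_l}\le C\frac N{T\mu}\,u'Ku. \tag{13}
$$

By (5), $N/(\mu T^{3/2})\to0$. The predictors are independent under the prior, so their informations add. Lemma 6 shows that the total is at most $(1+o(1))K$, and (11) proves (b).

For Remark 2, put a fixed prior of radius $\epsilon$ on $f_{T+1}$ in the direction $u=\beta$. It suffices to show that the information in this direction is bounded along a subsequence.

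If $\mu$ is bounded along a subsequence, use known loadings. Otherwise pass to a subsequence with $\mu\to\infty$ and $\mu^2\le CN/T$, and use the prior above. Then $u'Ku\le C$. By the first inequality in (13), the additional information in Lemma 6 is at most $C\mu T^{-1/2}\le C\sqrt N/T\le C$.

### C.4 Part (c)

Draw the $\theta_i$ independently from $G_N$, and set $\lambda_i=\theta_i/(T\mathcal I_i)^{1/2}$. The loadings are uniformly bounded. The constraint on $J$ fails with probability $O(\mu^{-2})$, by a fourth moment bound. The constraint on the empirical law fails with probability exponentially small in $N$, by Hoeffding's inequality for finitely many test functions.

We show that, uniformly in $i$,

$$
\mathbb E\operatorname{Cov}(\theta_i\mid x_{i1},\dots,x_{iT})\succeq\mathrm{mmse}(G)-o(1)I_r. \tag{14}
$$

By Lemma 1(ii), $(\sqrt p)'=-\varphi\sqrt p/2$ is approximated in $L^2$, uniformly over the family, by $-\psi^\circ\sqrt p/2$. For fixed $\eta$, these approximants have derivatives bounded in $L^2$, and $\psi^\circ$ is bounded. The location models are therefore uniformly differentiable in quadratic mean, and $\varphi^2$ is uniformly integrable.

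Also $\max_t\|f_t\|^2/T\to0$. Le Cam's second lemma thus gives local asymptotic normality along any sequence of indices $i$. That is, under $\theta=0$ there are statistics $Z_N\Rightarrow\mathcal N(0,I_r)$ such that the likelihood ratio satisfies

$$
L_N(\theta)-\exp(\theta'Z_N-\|\theta\|^2/2)\to0
$$

in probability along every bounded sequence of $\theta$.

Take a continuous compactly supported function $0\le\chi\le1$ and a constant $b>0$. The Bayes risk for $u'\theta$ is at least

$$
\mathbb E_0\min_d\int(d-u'\theta)^2\chi(\theta)\min\{L_N(\theta),b\}\,dG_N(\theta).
$$

The minimizer stays in a bounded interval. By bounded and weak convergence, this expression tends to its counterpart for the normal model with prior $G$. Letting $\chi\uparrow1$ and $b\uparrow\infty$ gives $u'\mathrm{mmse}(G)u$. The matrices involved are bounded, so (14) follows.

Consequently,

$$
\sum_i\mathcal I_i\mathbb E\lambda_i^*\lambda_i^{*\prime}\preceq\frac NT\{K_G+o(1)I_r\}.
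$$

Using least squares in (12) gives $T^{-1/2}\sum_i\|D_i\|_4^2\le CNT^{-3/2}=o(N/T)$. Lemma 6 and (11), with $K=(N/T)K_G$, prove (c).

### C.5 Exactness

Choose $\eta$ as in Assumption D. Every configuration in the neighborhood satisfies Assumptions A–C with a larger constant, and its $\mu$ is comparable to the reference value.

Let $\tilde P_0$ be its target error law. For fixed $\eta_1\ge\eta$, translation invariance and (6) give

$$
\mathcal I_\eta(\tilde P_0)\ge\mathcal I_{\eta_1}(\tilde P_0)\ge\mathcal I_{\eta_1}(P_0)-C\epsilon/\eta_1^2 .
$$

On $\mathcal L_2$, the matrix $J^{-1}$ changes by at most $C\epsilon/\mu$, and $\sigma_0^2$ changes by at most $C\epsilon$. Apply the uniform inequality of Theorem 1. Let $N,T\to\infty$, then $\epsilon\to0$, and then $\eta_1\to0$. This matches (b).

For (c), let $\epsilon\to0$ along the sequence, at any rate. Every sequence of configurations from the corresponding neighborhoods satisfies Assumption E with the same $\Sigma$ and $G$. Theorem 2 applies to each such sequence, and its limit for fixed $h$ involves only $A_h$, $B_h$ and $\beta$. A diagonal argument, followed by $h\to0$, gives the matching upper bound. ∎
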